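\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathscr N}
\newcommand{\Pj}{\mathcal P}
\newcommand{\C}{\mathbb C}
\newcommand{\Cl}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[1]{\langle #1\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\title{Dual ascent solves Hankel low rank approximation\\ at every signal-to-noise ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider low rank Hankel approximation of an $n\times n$ matrix generated by separated exponentials in white Gaussian noise. With probability tending to one, the convex envelope relaxation is exact and dual ascent converges to the global minimizer of the non-convex problem. This holds for all ranks from the number of exponentials up to a fixed power of $n$. Nothing is assumed about the amplitudes or about gaps between singular values, and the data may be pure noise.

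The proof rests on an asymptotically sharp inequality between the antidiagonal sums of a Hankel matrix and its trace norm. For pure noise we also find the optimal value to first order at every rank $n^\rho$, $\rho<1$, and show that the dual bound attains it.
\end{abstract}

\section{Introduction and Motivation}

A standard way of fitting $r$ exponentials to $2n-1$ samples is to arrange the samples in an $n\times n$ Hankel matrix $F$ and solve
\begin{equation}\label{slra}
\min\{\|X-F\|_2:\ X\in\M,\ \rank X\le r\}.
\end{equation}
Here $\M$ is the space of complex Hankel matrices and $\|\cdot\|_2$ is the Frobenius norm. The problem has many local minima. Andersson, Carlsson and Olsson \cite{ACO} approach it through the functional
\[
\N_F(X)=\sigma_0^2\rank X+\|X-F\|_2^2
\]
and the dual ascent scheme
\begin{equation}\label{da}
X^{t+1}=\mathfrak S\big(F-\tfrac12\Lambda^t\big),\qquad
\Lambda^{t+1}=\Lambda^t+\alpha_t\Pj_{\M^\perp}X^{t+1},\qquad \Lambda^0=0,
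\end{equation}
where $\mathfrak S$ deletes the singular values below $\sigma_0$. They show that suitable subsequences converge to a pair $(X^\star,\Lambda^\star)$. If $\sigma_0$ is not a singular value of $F-\frac12\Lambda^\star$, then $X^\star$ minimizes the convex envelope $\N_F^{**}$ over $\M$.

This condition involves the unknown limit, so it does not tell us for which data the method solves \eqref{slra}. In the experiments of \cite[Section 7]{ACO}, dual ascent gave a smaller Frobenius error than ESPRIT in all of 110000 trials. Erratic iterates were also seen, apparently when a true singular value was comparable to the noise. One might therefore expect a critical signal-to-noise ratio below which the relaxation fails. We show that for long records there is none.

\subsection{Contributions and Results}

The paper has two main parts:
\begin{itemize}
\item We prove that dual ascent finds the exact global minimizer with high probability, however weak or strong the exponentials are.
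\item We prove an extremal inequality for Hankel matrices which explains why noise does not create a duality gap.
\end{itemize}

We write $\|\cdot\|_1$ for the trace norm, and $\|\cdot\|$ for the operator norm of a matrix or the Euclidean norm of a vector. Indices start at $0$. For $x\in\C^{N}$, $N=2n-1$, let $H(x)=(x_{j+k})$. The $l$th antidiagonal has length $w_l=n-|l-n+1|$. For $z\in\C$, let $a(z)$ be the vector $(e^{zj/n})_{j=0}^{n-1}$ divided by its norm, and set $A(z)=a(z)a(z)^T\in\M$. We call $\im z\in\mathbb T_n=\mathbb R/2\pi n\mathbb Z$ the \emph{frequency} of $z$. In these units the Fourier grid has spacing about $\pi$.

Our data are
\begin{equation}\label{model}
F=\sum_{p=1}^P c_p^\circ A(z_p^\circ)+Q+H(\xi),
\end{equation}
where the $\xi_l$ are independent standard complex Gaussians, $\mathbb E|\xi_l|^2=1$. The other terms are deterministic, and $Q\in\M$ is a model error. The noise level turns out to be
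\[
L=\sqrt{\tfrac23\,n\log n}.
\]

Fix $0<\delta\le\frac12$ and $\Gamma\ge0$. We say that the level $\sigma_0$ is \emph{exact}, with solution $X^\star$, if the following two statements hold.
\begin{itemize}
\item[(E1)] $X^\star$ is the unique minimizer over $\M$ of both $\N_F$ and $\N_F^{**}$, and the two minima are equal. In particular $X^\star$ is the unique solution of \eqref{slra} for $r=\rank X^\star$.
\item[(E2)] For every constant step $0<\alpha\le n^{-\delta}$, the iterates \eqref{da} satisfy
\[
\sum_{t\ge1}\|X^t-X^\star\|_2^2\le 4n^{1+\delta}\sigma_0^2/\alpha .
\]
\end{itemize}
Thus the whole sequence converges, and with $\alpha=n^{-\delta}$ it comes within $\eps\sigma_0$ of $X^\star$ in $O(n^{1+2\delta}\eps^{-2})$ steps.

\begin{theorem}\label{main}
There is $\gamma=\gamma(\delta,\Gamma)>0$ with the following property. In \eqref{model}, let $0\le P\le n^\gamma$, $\|Q\|\le\gamma L$ and $|\re z_p^\circ|\le\Gamma$, and let the frequencies $\im z_p^\circ$ be $n^\delta$-separated. Let the amplitudes $c_p^\circ\in\C$ be arbitrary. Then each of the following holds with probability tending to one as $n\to\infty$, uniformly over these choices.
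\begin{itemize}
\item[(a)] For every integer $r$ with $\max(P,1)\le r\le n^\gamma$, there is an interval of length $n^{-\delta}L$ in $[L/2,3L]$ which consists of exact levels with a solution of rank $r$.
\item[(b)] Any given deterministic level $\sigma_0\in[(1-\gamma)L,2L]$ is exact.
\end{itemize}
\end{theorem}

By (a), a fixed grid of $O(n^\delta)$ levels produces the solutions of \eqref{slra} for all these ranks. The case $P=0$, $Q=0$ is included. There the solution captures a vanishing fraction of $\|F\|_2^2$, so $F$ is far from the low rank Hankel matrices. The reason for exactness is the next result.

\begin{theorem}\label{ineq}
Every $n\times n$ Hankel matrix $X=H(x)$ satisfies
\begin{equation}\label{sharp}
\|wx\|^2=\sum_l w_l^2|x_l|^2\le\frac{2n+1}{3}\,\|X\|_1^2 .
\end{equation}
If $n\to\infty$ along a sequence, $\|X\|_1=1$ and $\|wx\|^2/n\to\frac23$, then
\[
\inf\{\|X-cA(i\theta)\|_2:\ |c|=1,\ \theta\in\mathbb T_n\}\to0 .
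\]
\end{theorem}

For $X=A(i\theta)$ the left side of \eqref{sharp} equals $\frac{2n}3+\frac1{3n}$. In general it is the variance of $\scal{H(\xi),X}$. So among Hankel matrices of trace norm one, those which respond most strongly to noise are asymptotically of rank one.

For larger ranks we prove exactness to first order. Set
\[
V_r=\|F\|_2^2-\min_{X\in\M,\ \rank X\le r}\|F-X\|_2^2,\qquad
\overline V_r=\min_{\Lambda\in\M^\perp}\sum_{j=1}^r\sigma_j^2\big(F-\tfrac12\Lambda\big).
\]
The second quantity is the Lagrangian upper bound for the first.

\begin{theorem}\label{large}
Let $F=H(\xi)$, $0\le\rho<1$ and $r=\lceil n^\rho\rceil$. Then both $V_r/(rL^2)$ and $\overline V_r/(rL^2)$ tend to $1-\rho$ in probability.
\end{theorem}

Theorems \ref{main} and \ref{large} are asymptotic. The exponent $\gamma$ comes from a compactness argument, and we do not determine its best value.

Section \ref{secineq} proves Theorem \ref{ineq}. Section \ref{seccorr} shows how to turn an approximate dual certificate into an exact one. Theorems \ref{main} and \ref{large} are proved in Sections \ref{secmain} and \ref{seclarge}.

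\subsection{Related work}

The envelope $\N_F^{**}$ was computed by Larsson and Olsson \cite{LO}. A gap among the singular values at a dual optimum certifies global optimality; see \cite[Theorem 5.2]{AC} and \cite[Proposition 3]{GRG}. Proposition \ref{cert} is a quantitative form of this known criterion. Our contribution is to prove that the criterion is met.

The closest a priori result that we know is due to Cifuentes \cite{Cif}. It gives exactness of a semidefinite relaxation for the nearest structured rank deficient matrix when the noise is sufficiently small. The rank one Hankel problem is solved in \cite{KPP}, and algebraic methods for small structured problems are given in \cite{OSS}. The lack of efficient methods with global guarantees for \eqref{slra} is discussed in \cite[Section 1.2]{ACO} and \cite[Section 1.3]{KMS}.

Random Hankel and Toeplitz matrices have norm of order $\sqrt{n\log n}$ \cite{Mec}. Sen and Vir\'ag \cite{SV} found the constant for symmetric Toeplitz matrices, and Onatski \cite{Ona} treated the rectangular case. We take from \cite{SV} the idea of discarding the small Fourier coefficients of the noise and grouping the others in clusters. Their constant $0.8288\ldots$ is the supremum of $\|f*f\|_{L^2}$ over even unit vectors $f\in L^2[-\frac12,\frac12]$. It exceeds $\sqrt{2/3}=0.8164\ldots$, so \eqref{sharp} is false for the antidiagonal sums of general matrices. This is why we must choose multipliers for the individual clusters and then join them.

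\section{Preliminaries}

We use $\scal{X,Y}=\operatorname{tr}(Y^*X)$, so that $\scal{H(x),H(y)}=\scal{x,wy}$. We write $X\equiv Y$ if $X-Y\in\M^\perp$, that is, if $X$ and $Y$ have the same antidiagonal sums. By the Hahn--Banach theorem,
\begin{equation}\label{hb}
\min_{G\equiv Y}\|G\|=\max\{\re\scal{Y,X}:\ X\in\M,\ \|X\|_1=1\}.
\end{equation}
We also use the pinching inequality: the trace norms of the diagonal blocks of a block matrix add up to at most its trace norm.

Throughout, $n$ is large. Constants $C$ and $O(\cdot)$ depend only on $\delta$ and on the bound for the real parts of the points $z$, unless we say otherwise. Terms $o(\cdot)$ may depend on all fixed parameters. The abbreviation w.h.p.\ means with probability $1-o(1)$.

\subsection{Dual certificates}

\begin{proposition}\label{cert}
Let $F,X^\star\in\M$, $\rank X^\star=r$, $\sigma_0>0$ and $0<\kappa<1$. Suppose that $F\equiv X^\star+W$, where $(X^\star)^*W=0$, $W(X^\star)^*=0$ and
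\begin{equation}\label{window}
\|W\|\le\sqrt{1-\kappa}\,\sigma_0,\qquad \sigma_0\le\sqrt{1-\kappa}\,\sigma_r(X^\star).
\end{equation}
(The second condition is void if $X^\star=0$.) Then (E1) holds, and for every constant step $0<\alpha\le\kappa$ we have
$\sum_{t\ge1}\|X^t-X^\star\|_2^2\le4n\sigma_0^2/(\alpha\kappa)$.
\end{proposition}

\begin{proof}
Put $\Lambda^\star=2(F-X^\star-W)=-2\Pj_{\M^\perp}W$, so that $\|\Lambda^\star\|_2^2\le4n\sigma_0^2$. Up to an additive constant, $\N_F(Z)+\re\scal{Z,\Lambda^\star}-\kappa\|Z-X^\star\|_2^2$ equals
\[
\sigma_0^2\rank Z+(1-\kappa)\Big\|Z-X^\star-\frac W{1-\kappa}\Big\|_2^2 .
\]
By \eqref{window} and the Eckart--Young theorem, this is minimal at $Z=X^\star$. Hence, for all matrices $Z$,
\begin{equation}\label{growth}
\N_F(Z)\ge\N_F(X^\star)-\re\scal{Z,\Lambda^\star}+\kappa\|Z-X^\star\|_2^2 .
\end{equation}
The right side is convex, so it also lies below $\N_F^{**}$. Restriction to $\M$ gives (E1).

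Since $X^{t+1}$ minimizes $\N_F+\re\scal{\cdot,\Lambda^t}$, comparison with $X^\star$ and \eqref{growth} give
\begin{equation}\label{mono}
\re\scal{X^{t+1},\Lambda^t-\Lambda^\star}\le-\kappa\|X^{t+1}-X^\star\|_2^2 .
\end{equation}
Also $\|\Pj_{\M^\perp}X^{t+1}\|_2\le\|X^{t+1}-X^\star\|_2$. Therefore
\[
\|\Lambda^{t+1}-\Lambda^\star\|_2^2\le\|\Lambda^t-\Lambda^\star\|_2^2-\alpha_t(2\kappa-\alpha_t)\|X^{t+1}-X^\star\|_2^2,
\]
and we sum over $t$.
\end{proof}

For steps with $\alpha_t\to0$ and $\sum\alpha_t=\infty$, the last inequality shows that $(\Lambda^t)$ is bounded and that $\liminf\|X^t-X^\star\|_2=0$. By \eqref{mono}, $X^t$ is close to $X^\star$ whenever $\Pj_{\M^\perp}X^t$ is small. Our certificates thus also justify the steps and the stopping rule of \cite[Section 7.2]{ACO}.

\subsection{Localization in frequency}

We extend vectors by zero to sequences on $\mathbb Z$ and put
\[
\hat u(\theta)=n^{-1/2}\sum_ju_je^{-ij\theta/n},\qquad\text{so that}\qquad \|u\|^2=\frac1{2\pi}\int_{\mathbb T_n}|\hat u|^2 .
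\]
Distances in $\mathbb T_n$ are written $|\theta-\omega|$. A sequence $u$ supported in $[0,2n]$ is a \emph{packet at $\omega$ of size $\ell$} if $(\sqrt n\,e^{-ij\omega/n}u_j)_{j\in\mathbb Z}$ has total variation at most $\ell$. When no size is mentioned, it is $O(1)$. We have $|u_j|\le\ell/\sqrt n$. Summation by parts gives
\begin{equation}\label{packet}
|\hat u(\theta)|\le\frac{C\ell}{1+|\theta-\omega|},\qquad
|\scal{u,u'}|\le\frac{C\ell\ell'}{1+|\omega-\omega'|},
\end{equation}
where $u'$ is a packet at $\omega'$ of size $\ell'$. So the Gram matrix of packets at $\Delta$-separated frequencies, $\Delta\ge\log n$, is within $O(\Delta^{-1}\log n)$ of its diagonal in operator norm.

A \emph{bump at $\omega$} is a sum of $O(1)$ matrices $uv^T$, with $u,v$ packets at $\omega$. Two bumps have inner product $O((1+|\omega-\omega'|)^{-2})$. A sum of bumps at $(\log n)$-separated frequencies has operator norm $O(1)$.

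Let $\tau_j$ be the increasing affine function of $j$ with mean $0$ and variance $1$ under the weights $|a(z)_j|^2$. Set
\[
b(z)=(\tau_ja(z)_j)_j,\qquad B(z)=a(z)b(z)^T+b(z)a(z)^T\in\M .
\]
Then $a(z),b(z)$ are orthonormal, $B(z)\perp A(z)$ and $\|B(z)\|_2^2=2$. For bounded $\re z$ both vectors are packets at $\im z$. If $|z'-z|\le1$, then $a(z')-a(z)$ and $b(z')-b(z)$ are packets of size $O(|z'-z|)$. In particular
\begin{equation}\label{diff}
c'A(z')-cA(z)=\big(|c'-c|+|c|\,|z'-z|\big)\cdot(\text{a bump at }\im z).
\end{equation}

We next construct filters that respect the Hankel structure. Fix $\beta>0$, let $n^\beta\le D\le n$, and let $\Cl_1,\Cl_2,\ldots\subset\mathbb T_n$ be sets at mutual distance at least $D$. Put $h=\lceil n/\sqrt D\rceil$ and $n'=n-2h$. Let $J$ be the projection onto the $n'$ central coordinates $h,\ldots,n-1-h$. We identify matrices supported on the central block with $n'\times n'$ matrices.

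Let $\psi_i$ be the indicator of the open $D/2$-neighbourhood of $\Cl_i$, convolved with the Fej\'er kernel of degree $h$ and mass one on $\mathbb T_n$. Define $\Psi_i:\C^n\to\C^n$ by $\widehat{\Psi_iu}=\psi_i\widehat{Ju}$. A packet in $\C^n$ is \emph{attached} to $\Cl_i$ if its frequency is within $D/8$ of $\Cl_i$.

\begin{lemma}\label{filter}
\begin{itemize}
\item[(i)] The block row $\Psi=[\Psi_1\ \Psi_2\ \cdots]$ is a contraction.
\item[(ii)] $\Psi_i^*a(z)$ is a multiple of $Ja(z)$. If $Z\in\M$, then $\Psi_i^*Z\overline{\Psi_i}$ is an $n'\times n'$ Hankel matrix. If $G\equiv G'$ as $n'\times n'$ matrices, then $\Psi_iG\Psi_i^T\equiv\Psi_iG'\Psi_i^T$.
\item[(iii)] If $u$ is attached to $\Cl_i$, then $\|u-Ju\|$, $\|u-\Psi_iu\|$, $\|u-\Psi_i^*u\|$ and $(\sum_{l\ne i}\|\Psi_l^*u\|^2)^{1/2}$ are $O(D^{-1/4})$.
\item[(iv)] Fix $m$, and attach at most $m$ packets $u$ to each $\Cl_i$, writing $i=i(u)$. The matrix with columns $u-\Psi_{i(u)}u$ has norm $o(1)$. For coefficients $d_u=O(1)$,
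\[
\Big\|\sum_ud_u\big(uu^T-\Psi_{i(u)}uu^T\Psi_{i(u)}^T\big)\Big\|=o(1).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from $\psi_i\ge0$, $\sum\psi_i\le1$ and Cauchy--Schwarz.

On the central coordinates, $\Psi_i$ is convolution with a sequence $\phi$ supported in $[-h,h]$, and no truncation occurs. This gives the first claim in (ii). For central $j,k$, the $(j,k)$ entry of $\Psi_i^*H(x)\overline{\Psi_i}$ is $\sum_{p,q}\bar\phi_p\bar\phi_qx_{j+k+p+q}$, which gives the second. The third follows from $\scal{\Psi_iG\Psi_i^T,Z}=\scal{G,\Psi_i^*Z\overline{\Psi_i}}$.

Let $u$ be attached to $\Cl_i$, with frequency $\omega$, and put
\[
\chi(\theta)=\min\big(D^{-1/2},(1+|\theta|)^{-1}\big).
\]
The Fej\'er kernel has mass $O(n/(hD))=O(D^{-1/2})$ outside $[-D/8,D/8]$. Hence $1-\psi_i=O(D^{-1/2})$ within $D/4$ of $\omega$. Both $Ju$ and $u-Ju$ are packets, and the latter has at most $2h$ nonzero entries. By \eqref{packet}, the three functions
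\[
\widehat{u-Ju},\qquad(1-\psi_i)\hat u,\qquad(1-\psi_i)\widehat{Ju}
\]
are bounded by $C\chi(\cdot-\omega)$. Since $\|\chi\|_{L^2}=O(D^{-1/4})$ and $\sum_{l\ne i}\psi_l^2\le(1-\psi_i)^2$, we get (iii).

In (iv), an arc of length $D/2$ contains at most $m$ of the frequencies $\omega_u$. Thus $\sum_u\chi(\theta-\omega_u)\le CmD^{-1/2}$ for all $\theta$, while $\int\chi\le C\log n$. By Schur's test the matrix in question has squared norm at most $CmD^{-1/2}\log n=o(1)$. By \eqref{packet}, the matrix with columns $u$ has norm $O(\sqrt m)$. The last claim follows from these two bounds.
\end{proof}

\section{An extremal inequality for Hankel matrices}\label{secineq}

The symmetric matrix
\[
K_{jk}=w_{j+k}-(n-|j-k|)=|j-k|-|j+k-n+1|
\]
records the length of the antidiagonal through $(j,k)$ minus the length of the diagonal through it. The sum of $|j-k|$ over the $l$th antidiagonal is $\lfloor w_l^2/2\rfloor$, so
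\begin{equation}\label{Ksum}
\sum_{j+k=l}K_{jk}=\tfrac32w_l^2-nw_l-\tfrac12\mathbf 1_{\{w_l\text{ odd}\}} .
\end{equation}

\begin{proof}[Proof of Theorem \ref{ineq}]
\emph{The inequality.} For $1\le h<n$, let $Y_h$ be the $(n-h)\times(n-h)$ matrix of minors
\[
Y_h(j,k)=X_{jk}X_{j+h,k+h}-X_{j+h,k}X_{j,k+h}.
\]
The $Y_h$ are the diagonal blocks of the second compound matrix $\wedge^2X$, when index pairs are grouped by their difference. The singular values of $\wedge^2X$ are $\sigma_i(X)\sigma_j(X)$, $i<j$. Pinching therefore gives
\begin{equation}\label{wedge}
2\sum_h\|Y_h\|_2\le2\|\wedge^2X\|_1=\|X\|_1^2-\|X\|_2^2 .
\end{equation}
Put
\[
q_h=\sum_{j,k<n-h}\big(|X_{j+h,k}|^2+|X_{j,k+h}|^2-|X_{jk}|^2-|X_{j+h,k+h}|^2\big).
\]
Since $X_{j+h,k}=X_{j,k+h}$, each summand is at most
\[
2|X_{j+h,k}X_{j,k+h}|-2|X_{jk}X_{j+h,k+h}|\le2|Y_h(j,k)|.
\]
Hence $q_h\le2(n-h)\|Y_h\|_2$.

In $\sum_hq_h$, every pair of entries on a common antidiagonal occurs once with a plus sign, and every pair on a common diagonal occurs once with a minus sign. So $\sum_hq_h=\sum_{j,k}K_{jk}|X_{jk}|^2$, and \eqref{Ksum} yields
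\begin{equation}\label{key}
\tfrac32\|wx\|^2\le(n+\tfrac12)\|X\|_2^2+\sum_hq_h .
\end{equation}
With \eqref{wedge} and the bound on $q_h$, this proves \eqref{sharp}.

\emph{Extremal sequences are close to rank one.} Let $\|X\|_1=1$ and $d=1-\|X\|_2^2$. For $h\le n/2$, the coefficient of $|X_{jk}|^2$ in $q_h$ is $-e_je_k$, where $e_j=\mathbf 1_{j<h}-\mathbf 1_{j\ge n-h}$. It is positive only in the two off-diagonal $h\times h$ corners. These meet only antidiagonals of length at least $n/2$, each in at most $2h$ entries. Hence $q_h\le4h/n$. We use this bound for $h\le dn/4$ and the previous one for larger $h$. Then \eqref{key} gives
\[
\frac3{2n}\|wx\|^2\le(1-d)+\frac{d^2}8+\Big(1-\frac d4\Big)d+O(1/n)=1-\frac{d^2}8+O(1/n).
\]
Along an extremal sequence we thus have $\sigma_1(X)\ge\|X\|_2^2\to1$. So $\|X-uv^T\|_1\to0$ for suitable unit vectors $u,v$.

\emph{Compactness.} It suffices to obtain the last claim of the theorem along a subsequence. Let $p(\theta)=\scal{X,A(i\theta)}$. Parseval's identity gives $\frac1{2\pi}\int|p|^2=\|wx\|^2/n$. The singular value decomposition and Cauchy--Schwarz give $\frac1{2\pi}\int|p|\le\|X\|_1=1$. Hence $\max|p|\ge\frac12$ for large $n$. After a modulation of $x$ we may assume $|p(0)|\ge\frac12$. Then
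\[
y:=Xa(0)=(v^Ta(0))\,u+o(1),\qquad |v^Ta(0)|\ge\tfrac12-o(1).
\]
Identify $y$ with the function $\varphi(t)=\sqrt n\,y_{\lfloor nt\rfloor}$ in $L^2(0,1)$, and do the same for $u$ and $v$. Since $\sqrt n\,y_j=\sum_{l=j}^{j+n-1}x_l$ and $\sum w_l|x_l|^2\le1$, Cauchy--Schwarz shows that
\[
|\varphi(t)|^2\le2+\log\frac1{t(1-t)}.
\]
It also shows that the variation of $\varphi$ on any compact subinterval of $(0,1)$ is bounded independently of $n$. By Helly's theorem and dominated convergence, the functions $\varphi$ are precompact in $L^2$. So are the $u$, and since $X=X^T$, so are the $v$.

Along a subsequence, the kernels $nX_{\lfloor ns\rfloor,\lfloor nt\rfloor}$ thus converge in $L^2$ to a product $u(s)v(t)$ of norm one. They are invariant under the shift $(1/n,-1/n)$ inside the square, so $u'\otimes v=u\otimes v'$ as distributions. Hence $u'=zu$ and $v'=zv$ for some $z\in\C$. This means that $\|X-cA(z)\|_2\to0$ for some $|c|=1$.

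\emph{The limit is undamped.} We always have $\|wx\|^2\le n\|H(x)\|_2^2$, so we can pass to the limit in $\|wx\|^2/n-\frac23\|X\|_2^2\to0$. With $\lambda=2\re z$ we get
\[
\int_0^1(1-t)(\tfrac13-t)\cosh(\lambda t)\,dt=0 .
\]
The integral of $(1-t)(\frac13-t)$ vanishes, so we may replace $\cosh(\lambda t)$ by $\cosh(\lambda t)-\cosh(\lambda/3)$. The integrand is then negative almost everywhere unless $\lambda=0$. Thus $\re z=0$.
\end{proof}

\section{From approximate to exact certificates}\label{seccorr}

Fix $\Gamma'\ge1$. We call $(z_1,\ldots,z_R)$ \emph{admissible} if $R\le n^{\delta/10}$, $|\re z_k|\le\Gamma'$, and the frequencies are $n^\delta/\Gamma'$-separated. If each point is moved by at most $1$, the tuple stays admissible with $\Gamma'+1$ in place of $\Gamma'$.

Write $a_k,b_k,A_k,B_k$ for the objects belonging to $z_k$, and set $U=[a_1\cdots a_R]$. Then $\|U^*U-I\|=O(n^{-\delta}\log n)$. Let $\Pi$ be the orthogonal projection onto the range of $U$, and put
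\[
Z^\perp=(I-\Pi)Z(I-\Pi^T).
\]
We say that $G$ is \emph{normal} to $(z_k)$ if $G=G^\perp$, that is, if $U^*G=0$ and $G\overline U=0$. It is essential below that the constants do not depend on $R$.

\subsection{The linear problem}

\begin{lemma}\label{linear}
Let $(z_k)$ be admissible, and let $G$ be a matrix orthogonal to all $A_k$ and $B_k$. Then $G\equiv G'$ for some normal $G'$ with $\|G'\|\le C\|G\|$.
\end{lemma}

\begin{proof}
\emph{One exponential.} Let $T=\{a(z)y^T+y'a(z)^T:y,y'\in\C^n\}$. We claim that, in the Frobenius norm,
\begin{equation}\label{one}
\dist\big(Z,\operatorname{span}(A(z),B(z))\big)\le C\dist(Z,T),\qquad Z\in\M .
\end{equation}
Multiplication on both sides by $\diag(e^{-zj/n})$ preserves $\M$ and has bounded condition number. This reduces the claim to $z=0$. We may also assume that $Z\perp A(0),B(0)$.

With $a=a(0)$ we then have $\Pj_TZ=ay^T+ya^T$, where $y=Za$ is orthogonal to all affine sequences. Put $Y_j=\sum_{k<j}y_k$ and $p_j=j(n-j)$. The antidiagonal sums of $\Pj_TZ$ are $\pm2Y_j/\sqrt n$, on antidiagonals of lengths $j$ and $n-j$. Hence
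\[
\|\Pj_\M\Pj_TZ\|_2^2=4\sum_{j=1}^{n-1}|Y_j|^2/p_j .
\]
The operator $(\mathcal Lg)_j=p_j(g_j-g_{j-1})-p_{j+1}(g_{j+1}-g_j)$ on $\C^n$ is self-adjoint. It maps $j^d$ to $d(d+1)j^d$ plus terms of lower degree. Its eigenvectors are therefore the discrete Legendre polynomials, with eigenvalues $d(d+1)$. Write $y=\mathcal Lg$. Then $Y_j=-p_j(g_j-g_{j-1})$, and so
\[
\sum_j|Y_j|^2/p_j=\scal{\mathcal Lg,g}\le\|y\|^2/6 .
\]
Thus $\|\Pj_\M\Pj_TZ\|_2^2\le\frac13\|\Pj_TZ\|_2^2$. Since $\|\Pj_TZ\|_2^2=\scal{\Pj_\M\Pj_TZ,Z}$, we get $\|\Pj_TZ\|_2^2\le\frac13\|Z\|_2^2$. This proves \eqref{one}.

\emph{Several exponentials.} Let $Z=H(x)$ be orthogonal to all $A_k,B_k$. We claim that
\begin{equation}\label{many}
\|Z\|_1\le C\|Z^\perp\|_1 .
\end{equation}
Normalize $\|Z\|_1=1$. Apply Lemma \ref{filter} with $\Cl_k=\{\im z_k\}$ and $D=n^\delta/\Gamma'$, and consider the Hankel matrices $Z_k=\Psi_k^*Z\overline{\Psi_k}$.

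We can write $Z-Z^\perp=\sum_l(a_ly_l^T+y_l'a_l^T)$ with $\|y_l\|,\|y_l'\|\le C$. The $k$th filter sends the $k$th term into the space $T$ that belongs to the exponential $Ja_k$. It sends every other term to a matrix of Frobenius norm $O(D^{-1/4})$. Moreover,
\[
\scal{Z_k,JA_kJ}=\scal{Z,\Psi_kA_k\Psi_k^T}=O(D^{-1/4}),
\]
and likewise for $B_k$. The Gram matrix of $JA_kJ,JB_kJ$ is $\diag(1,2)+o(1)$. So \eqref{one}, in dimension $n'$, gives
\[
\|Z_k\|_2\le C\|\Psi_k^*Z^\perp\overline{\Psi_k}\|_1+CRD^{-1/4}.
\]

Up to a constant factor $O(n^{-1/2})$, the $j$th entry of $Z\bar a_k$ equals
\[
e^{-\bar z_kj/n}\sum_{l=j}^{j+n-1}x_le^{\bar z_kl/n}.
\]
Since $\sum|x_l|\le(\sum1/w_l)^{1/2}$, the vector $Z\bar a_k$ is a packet at $\im z_k$ of size $O(\sqrt{\log n})$. Two applications of Lemma \ref{filter}(iii) give
\[
Z\bar a_k=Z_k\bar a_k+O(D^{-1/4}\sqrt{\log n}).
\]
Now sum over $k$ and use pinching, Lemma \ref{filter}(i) and $R\le n^{\delta/10}$. We obtain $\sum_k\|Z\bar a_k\|\le C\|Z^\perp\|_1+o(1)$. As $Z$ is symmetric,
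\[
\|Z-Z^\perp\|_1\le2\|Z\Pi^T\|_1\le C\sum_k\|Z\bar a_k\|.
\]
Hence $1\le C\|Z^\perp\|_1+o(1)$, which proves \eqref{many}.

\emph{Duality.} Let $Z\in\M$ be arbitrary. Subtracting its projection onto the span of the $A_k,B_k$ changes neither $Z^\perp$ nor $\scal{Z,G}$. So $|\scal{Z,G}|\le C\|G\|\,\|Z^\perp\|_1$ by \eqref{many}. The Hahn--Banach theorem gives $G_1$ with $\|G_1\|\le C\|G\|$ and $\scal{Z,G}=\scal{Z^\perp,G_1}$ for all $Z\in\M$. Take $G'=G_1^\perp$.
\end{proof}

\subsection{The non-linear problem}

\begin{proposition}\label{correct}
There is $\eps_0=\eps_0(\delta,\Gamma')>0$ such that the following holds for large $n$ and all $0<\eps\le\eps_0$. Let $(z_k)$ be admissible and $|c_k|\ge L/3$, and let $G$ satisfy
\[
\|G\|\le3L,\qquad\|U^*G\|,\ \|G\overline U\|\le\eps L,\qquad|\scal{G,b_kb_k^T}|\le\tfrac12|c_k| .
\]
Then $\sum c_kA(z_k)+G\equiv\sum\tilde c_kA(\tilde z_k)+\tilde G$, where $\tilde G$ is normal to $(\tilde z_k)$ and, for all $k$,
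\[
|\tilde c_k-c_k|+|c_k|\,|\tilde z_k-z_k|+\|\tilde G-G\|\le C\eps L .
\]
\end{proposition}

\begin{proof}
Let $a_k(t)$ be the vector $(e^{t\tau_j}a(z_k)_j)_j$, where $\tau$ belongs to $z_k$, and set $A_k(t)=a_k(t)a_k(t)^T$. With $d_k=a_k''(0)$ we have, in trace norm,
\begin{align*}
A_k(t)&=A_k+tB_k+O(|t|^2),\\
A_k'(t)&=B_k+t\,(2b_kb_k^T+a_kd_k^T+d_ka_k^T)+O(|t|^2).
\end{align*}
Put $\varrho=C_1\eps L$, with $C_1$ to be chosen. For $(u,v)\in\C^{2R}$ with $|u_k|,|v_k|\le\varrho$, let $t_k=v_k/c_k$ and write
\[
(c_k+u_k)A_k(t_k)=\tilde c_kA(\tilde z_k).
\]
If $C_1\eps_0$ is small, then $|\tilde c_k-c_k|+|c_k||\tilde z_k-z_k|\le C\varrho$. By \eqref{diff}, the matrix $\tilde c_kA(\tilde z_k)-c_kA_k$ is $\varrho$ times a bump at $\im z_k$. It also equals $u_kA_k+v_kB_k+O(\varrho^2/L)$ in trace norm. Set
\[
G_1=G-\sum_k\big(\tilde c_kA(\tilde z_k)-c_kA_k\big),\qquad\text{so that}\qquad\|G_1-G\|\le C\varrho .
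\]
The expansions above and the hypotheses on $G$ give
\begin{align*}
u_k+\scal{G_1,A_k(t_k)}&=O(\eps L+\varrho^2/L+\varrho n^{-\delta}),\\
v_k+\tfrac12\scal{G_1,A_k'(t_k)}&=\bar t_k\scal{G,b_kb_k^T}+O(\eps L+\varrho^2/L+\varrho n^{-\delta}),
\end{align*}
with constants independent of $C_1$. Furthermore $|\bar t_k\scal{G,b_kb_k^T}|\le\varrho/2$.

Choose $C_1$ large and then $\eps_0$ small. The left sides now define a continuous map of the polydisc into itself, and Brouwer's theorem gives a fixed point. At this point $G_1$ is orthogonal to $A_k(t_k)$ and $A_k'(t_k)$. These span the same plane as $A(\tilde z_k)$ and $B(\tilde z_k)$.

Let $\tilde U$ and $\perp$ now refer to $(\tilde z_k)$. The columns of $\tilde U-U$ are packets of size $O(\eps)$, so $\|\tilde U-U\|\le C\eps$. It follows that $\|G_1-G_1^\perp\|\le C\eps L$. The matrix $G_1-G_1^\perp$ is orthogonal to all $A(\tilde z_k),B(\tilde z_k)$. By Lemma \ref{linear} it is equivalent to a normal $G'$ with $\|G'\|\le C\eps L$. Take $\tilde G=G_1^\perp+G'$.
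\end{proof}

\subsection{A single cluster}

Combining this with Theorem \ref{ineq} gives a dichotomy for data of energy about $\log n$.

\begin{proposition}\label{local}
For every $\eps>0$ there is $\eta\in(0,\eps)$ such that, for large $n$, every $e\in\C^N$ with $\|e\|^2\le(1+\eta)\log n$ satisfies one of the following.
\begin{itemize}
\item[(a)] $H(e)\equiv G$ with $\|G\|\le(1-\eta)L$.
\item[(b)] $H(e)\equiv cA(z)+G$, where $|\re z|\le\frac12$, $\big||c|-L\big|\le\eps L$, $G$ is normal to $z$, and $\|G\|\le0.42L$.
\end{itemize}
\end{proposition}

\begin{proof}
Consider a sequence of instances with $\eta\to0$ and $n\to\infty$ in which (a) fails. It suffices to show that (b) holds eventually.

By \eqref{hb} there is $X=H(x)$ with $\|X\|_1=1$ and $\re\scal{e,wx}\ge(1-o(1))L$. By \eqref{sharp}, the vectors $e/\sqrt{\log n}$ and $wx/\sqrt{2n/3}$ have norms at most $1+o(1)$, and their inner product tends to $1$. So their difference tends to zero, and $X$ is an extremal sequence. By Theorem \ref{ineq}, after a modulation and a change of phase, $\|X-A(0)\|_2\to0$. Consequently
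\[
\Big\|e-\frac{3L}{2n^2}w\Big\|=o(\sqrt{\log n}),\qquad
\Big\|H(e)-\frac{3L}{2n^2}H(w)\Big\|_2=o(L).
\]
The antidiagonal sums of $H(w)$ and $A(0)$ are $w_l^2$ and $w_l/n$. Thus \eqref{Ksum} shows that
\[
H(e)\equiv LA(0)+Ln^{-2}K+G_0,\qquad\|G_0\|=o(L).
\]
The reflection $k\mapsto n-1-k$ changes the sign of $K_{jk}$, so $K$ is normal to $z=0$. Moreover,
\[
n^{-4}\|K\|_2^2\to\iint_{[-\frac12,\frac12]^2}4\min(|s|,|t|)^2\,ds\,dt=\tfrac16 .
\]
Since $6^{-1/2}<0.41$, Proposition \ref{correct} applies with $R=1$ and an error parameter tending to zero. It yields (b).
\end{proof}

\section{Exactness for exponentials in noise}\label{secmain}

We now assume the hypotheses of Theorem \ref{main}. Put $\eps=\delta/200$ and take $\eta$ from Proposition \ref{local}. With a sufficiently large constant $C_0=C_0(\delta,\Gamma)$, set
\[
\eps_1=\eta/C_0,\qquad m=\lceil2/\eps_1^2\rceil,\qquad\gamma=\frac{\eta}{20m},\qquad D=n^\gamma .
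\]
We take $\Gamma'=\Gamma+2$ and refer to $\{|\re z|\le\Gamma'\}$, modulo $2\pi in$, as \emph{the strip}. Let $E=H(\xi)+Q$.

\subsection{Gaussian estimates}

Put $\Xi(z)=(\scal{E,A(z)},\scal{E,B(z)})$. We say that $z$ is \emph{high} if
\[
|\scal{E,A(z)}|\ge(1-4\eps)L .
\]
On the event $\|E\|\le2L$, the function $\Xi$ is $CL$-Lipschitz in the strip.

\begin{lemma}\label{density}
Take one point of the strip, or two points whose frequencies are at least $\log n$ apart. Specify $q\in\{0,1,2\}$ of them. The probability that the specified points are high is $O(n^{-q(1-9\eps)})$. On the corresponding set, the joint density of the vectors $\Xi(z)/\sqrt n$ satisfies the same bound.
\end{lemma}

\begin{proof}
Apart from their means, the two coordinates of $\Xi(z)/\sqrt n$ are inner products of $\xi$ with packets at $\im z$. After demodulation, these packets sample the function $(1-|t-1|)e^{t\re z}$ on $[0,2]$, multiplied by a constant and by a non-constant affine function, respectively. By compactness in $\re z$, their Gram matrix and its inverse are bounded. By \eqref{packet}, the covariances between the two points are $o(1)$. So the joint covariance matrix has a bounded inverse.

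Let $p\in\C^q$ consist of the centered first coordinates at the specified points. By \eqref{sharp} its covariance is at most $(\frac23+o(1))I$. Both the joint density and the marginal density of $p$ are therefore at most $C\exp(-(\frac32-o(1))\|p\|^2)$. At a high point, $\frac32|p_j|^2\ge(1-4\eps-\gamma)^2\log n$. Both claims follow.
\end{proof}

\begin{lemma}\label{peaks}
Let $\rho\ge0$ and $0<\lambda<1-\rho$. There is $\beta>0$ such that w.h.p.\ at least $n^\rho$ frequencies $\theta$, mutually $3n^\beta$-separated, satisfy $|\scal{H(\xi),A(i\theta)}|^2\ge\lambda L^2$.
\end{lemma}

\begin{proof}
Choose $\lambda'>\lambda$ and $\beta>0$ with $1-\beta-\lambda'>\rho$, and take $\lfloor n^{1-\beta}\rfloor$ equally spaced frequencies. By \eqref{packet}, the corresponding Gaussian vector has covariance $\frac{2n}3(I+o(1))$ in operator norm. It is thus distributed as $Y+Y'$, where $Y$ has independent Gaussian entries of common variance $(1-o(1))\frac{2n}3$, and $Y'$ has Gaussian entries of variance $o(n)$. W.h.p.\ $\max|Y_j'|=o(L)$. The number of $j$ with $|Y_j|^2\ge\lambda'L^2$ is binomial with mean $n^{1-\beta-\lambda'-o(1)}$, so w.h.p.\ it exceeds $n^\rho$.
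\end{proof}

\subsection{A decomposition of the data}

\begin{proposition}\label{global}
W.h.p.\ $\|E\|\le2L$ and
\[
F\equiv\sum_{k=1}^Rc_kA(z_k)+W,
\]
where $(z_k)$ is admissible, $W$ is normal to $(z_k)$, and
\[
\|W\|\le(1-\eta/2)L,\qquad|c_k|\ge0.4L,\qquad|\scal{W,b_kb_k^T}|\le0.46|c_k| .
\]
The terms $c_kA(z_k)$ are of two kinds.
\begin{itemize}
\item There is one \emph{signal term} for each $p$ with $|c_p^\circ|\ge L/2$. It satisfies $|c_k-c_p^\circ|+|c_p^\circ||z_k-z_p^\circ|\le\eps L$.
\item The others are \emph{noise terms}. They satisfy $\big||c_k|-L\big|\le3\eps L$, and their frequencies are at distance at least $n^\delta$ from all $\im z_p^\circ$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: clusters.} This step follows \cite{SV}. Expansion of $\xi$ in the Fourier basis of $\C^N$ gives
\[
H(\xi)=\frac n{\sqrt N}\sum_{\nu=0}^{N-1}g_\nu A(i\omega_\nu),\qquad\omega_\nu=\frac{2\pi n\nu}N,
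\]
with independent standard complex Gaussians $g_\nu$. The matrix with columns $a(i\omega_\nu)$ has norm $\sqrt{N/n}$. So every subsum has norm at most $\sqrt N\max|g_\nu|$, the maximum being over the indices in that subsum.

Call $\omega_\nu$ \emph{large} if $|g_\nu|>\eps_1\sqrt{\log n}$. The other frequencies contribute a matrix of norm at most $\sqrt3\,\eps_1L$.

Call a set of Fourier frequencies \emph{local} if it has at most $m$ elements and lies in an arc of length $mD$. Its \emph{energy} is $\sum|g_\nu|^2$. There are at most $n^{1+\gamma m+o(1)}$ local sets, so for fixed $\lambda>0$,
\begin{equation}\label{count}
\mathbb E\,\#\{\text{local sets of energy}>\lambda\log n\}\le n^{1+\gamma m-\lambda+o(1)} .
\end{equation}
W.h.p.\ all local sets therefore have energy at most $(1+\eta/2)\log n$. In particular $\|E\|\le2L$. Also, w.h.p.\ no large frequency is within $D$ of any $\im z_p^\circ$, since $PDn^{-\eps_1^2}\to0$.

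Join two large frequencies if their distance is less than $D$, and call the connected components \emph{clusters}. A cluster with $m$ or more points would contain a local set of energy above $2\log n$. Hence every cluster is local. We apply Lemma \ref{filter} to the family $(\Cl_i)$ formed by the clusters and the singletons $\{\im z_p^\circ\}$.

\emph{Step 2: local multipliers.} Let $E_i$ be the subsum of $H(\xi)$ over a cluster $\Cl_i$. Its central block is generated by a vector of squared norm at most $(1+\eta)\log n'$. Proposition \ref{local}, in dimension $n'=(1-o(1))n$, leaves two cases. In the first,
\[
JE_iJ\equiv G_i,\qquad\|G_i\|\le(1-\eta)L .
\]
In the second we call $i$ a \emph{peak}, and
\[
JE_iJ\equiv c_iJA(z_i)J+G_i,\qquad\|G_i\|\le0.42L .
\]
Here $|\re z_i|\le1$ and $\big||c_i|-L\big|\le2\eps L$, while $(Ja(z_i))^*G_i=0$ and $G_i\overline{Ja(z_i)}=0$.

For a peak, testing against $JA(z_i)J$ gives $\scal{E_i,A(z_i)}=c_i+o(L)$. By \eqref{packet}, this forces $\im z_i$ to lie within $O(m)$ of $\Cl_i$. So $a(z_i)$ and $b(z_i)$ are attached to $\Cl_i$. The other clusters contribute $o(L)$ to $\scal{E,A(z_i)}$, and hence
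\begin{equation}\label{ishigh}
|\scal{E,A(z_i)}|\ge(1-3\eps)L .
\end{equation}

Now let $\Cl_i=\{\im z_p^\circ\}$. If $|c_p^\circ|<L/2$, put $G_i=c_p^\circ JA(z_p^\circ)J$. Otherwise put $G_i=0$ and $(c_i,z_i)=(c_p^\circ,z_p^\circ)$. Let $\mathcal I$ consist of the indices of this last kind together with the peaks.

\emph{Step 3: admissibility.} Take a net of mesh $1/\log n$ in the strip, with $O(\log^2n)$ points per unit length. By \eqref{ishigh}, a net point nearest to a peak is high. Lemma \ref{density} bounds the following expected numbers:
\begin{itemize}
\item high net points, by $n^{9\eps+o(1)}$;
\item pairs of high net points with frequency distance in $[D/2,3n^\delta]$, by $n^{\delta-1+18\eps+o(1)}$;
\item high net points with frequency within $3n^\delta$ of some $\im z_p^\circ$, by $n^{\gamma+\delta-1+9\eps+o(1)}$.
\end{itemize}
Distinct peaks are at least $3D/4$ apart. So w.h.p.\ there are at most $n^{10\eps}$ peaks, and their frequencies are at least $2n^\delta$ from each other and from all $\im z_p^\circ$. Thus $(z_k)_{k\in\mathcal I}$ is admissible.

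\emph{Step 4: joining the multipliers.} By Lemma \ref{filter}(iv), we can apply the filters to all the $E_i$, and to the signal components with $|c_p^\circ|<L/2$, at a total cost of $o(L)$ in operator norm. By part (ii) we can then insert the relations of Step 2. Finally, part (iv) removes the filters from the terms $c_iA(z_i)$ of the peaks. The result is
\[
F\equiv\sum_{k\in\mathcal I}c_kA(z_k)+G,\qquad G=\Psi\diag(G_i)\Psi^T+G_0,\qquad\|G_0\|\le3\eps_1L .
\]
Here $G_0$ collects $Q$, the small Fourier coefficients and the filtering errors. By part (i), $\|G\|\le(1-\eta+3\eps_1)L$.

Let $U'$ be the matrix whose $k$th column, $k\in\mathcal I$, has $Ja_k$ in block $k$ and zeros elsewhere. In operator norm,
\[
U'^*U'=I+o(1),\qquad U^*U=I+o(1),\qquad\Psi U'=U+o(1).
\]
Hence $U'^*(I-\Psi^*\Psi)U'=o(1)$. Since $0\le I-\Psi^*\Psi\le I$, this implies $(I-\Psi^*\Psi)U'=o(1)$, and so $\Psi^*U=U'+o(1)$. But $U'^*\diag(G_i)=0$ and $\diag(G_i)\overline{U'}=0$. Therefore
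\[
\|U^*G\|,\ \|G\overline U\|\le4\eps_1L .
\]
By Lemma \ref{filter}(iii), we also have $|\scal{G,b_kb_k^T}|\le\|G_k\|+4\eps_1L\le0.45|c_k|$.

We now apply Proposition \ref{correct} with error parameter $4\eps_1$. Its constants do not depend on $\eta$ or $\eps_1$. For large $C_0$ the corrected decomposition thus has all the stated properties.
\end{proof}

We group each component of the signal with its signal term, if it has one. By \eqref{diff} the proposition then gives
\begin{equation}\label{Edec}
E\equiv\sum_{\text{noise terms}}c_kA_k+L\sum_{p=1}^PS_p+W,
\end{equation}
where $S_p$ is a bump at $\im z_p^\circ$. Explicitly, $LS_p=c_kA_k-c_p^\circ A(z_p^\circ)$ if $p$ has the signal term $k$, and $LS_p=-c_p^\circ A(z_p^\circ)$ otherwise. The bounds on these bumps do not depend on the amplitudes.

\subsection{Gaps between the coefficients}

We have to split the decomposition after its $r$th largest term. For this, the moduli $|c_k|$ must differ by more than the interaction between the terms. Put $s=n^{-\delta/2}$.

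\begin{lemma}\label{gaps}
W.h.p.\ the decomposition in Proposition \ref{global} has the following properties.
\begin{itemize}
\item[(i)] At least $n^\gamma+1$ terms have $|c_k|\ge(1-\eta/4)L$.
\item[(ii)] If $k\ne l$ and $|c_k|,|c_l|\le3L$, then $\big||c_k|-|c_l|\big|\ge sL$.
\item[(iii)] For a given deterministic $\sigma_0\le2L$, all terms satisfy $\big||c_k|-\sigma_0\big|\ge sL$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Apply Lemma \ref{peaks} with $\lambda=1-\eta/8$ and $\rho=\eta/16$. Discard the at most $P$ frequencies that lie within $n^\beta$ of some $\im z_p^\circ$. More than $n^\gamma+1$ frequencies $\theta$ remain, and each has $|\scal{E,A(i\theta)}|\ge(1-\eta/5)L$.

Test \eqref{Edec} against $A(i\theta)$. The bumps $S_p$ and all noise terms except the one nearest to $\theta$ contribute $o(L)$. Since $\|W\|\le(1-\eta/2)L$, there must be a nearest noise term $k$, and
\[
(1-\eta/4)L\le|\scal{c_kA_k+W,A(i\theta)}|\le\|c_kA_k+W\|=\max(|c_k|,\|W\|).
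\]
It follows that $|c_k|\ge(1-\eta/4)L$ and $|c_k\scal{A_k,A(i\theta)}|\ge\eta L/4$. The latter gives $|\theta-\im z_k|=O(\eta^{-1/2})$, so different $\theta$ give different $k$.

(ii) Let $|c_k|\le3L$. Testing \eqref{Edec} against $A_k$ and $B_k$ gives
\begin{equation}\label{crit}
\Xi(z)+\mu(z)=(c_k,0)+O(sL)
\end{equation}
at $z=z_k$. Here $\mu=0$ for a noise term, and for the signal term of $p$,
\[
\mu(z)=c_p^\circ\big(\scal{A(z_p^\circ),A(z)},\scal{A(z_p^\circ),B(z)}\big),\qquad|c_p^\circ|\le4L .
\]
The left side of \eqref{crit} is $CL$-Lipschitz. So \eqref{crit} also holds at the nearest point of a fixed net of mesh $s$.

A \emph{site} is a net point together with a label, which determines $\mu$. Every net point can have the label ``noise'', and those within distance $1$ of $z_p^\circ$ can have the label $p$. There are $O(ns^{-2})$ noise sites and $O(Ps^{-2})$ other sites. The site of a noise term is high.

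If (ii) fails, we obtain two sites $z,z'$ whose frequencies are at least $n^\delta/3$ apart. The vector
\[
L^{-1}\big(\Xi(z)+\mu(z),\ \Xi(z')+\mu(z')\big)=(y_1,y_2,y_3,y_4)\in\C^4
\]
then satisfies
\[
|y_1|,|y_3|\le4,\qquad|y_2|,|y_4|\le Cs,\qquad\big||y_1|-|y_3|\big|\le Cs .
\]
These conditions define a set of volume $O(s^5)$. In the normalization of Lemma \ref{density} the volume is $O(s^5\log^4n)$. For fixed sites $\mu$ is deterministic, and the density carries a factor $n^{-1+9\eps}$ for each noise site. The sum of the probabilities over all pairs of sites is thus at most
\[
Cs^5\log^4n\,\big(s^{-2}(P+n^{9\eps})\big)^2=O(sn^{19\eps})=o(1).
\]

(iii) The same argument applies to a single site. The volume is now $O(s^3\log^2n)$, and the total probability is $O(sn^{10\eps})=o(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

We work on the event given by Proposition \ref{global} and Lemma \ref{gaps}. Order the terms so that $|c_1|\ge\cdots\ge|c_R|$, and set $|c_0|=\infty$, $c_{R+1}=0$. Let $0\le r\le R$ be such that $|c_{r+1}|\le2L$, and define
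\[
\sigma_-=\max\big((1-\eta/2)L,\,|c_{r+1}|\big),\qquad\sigma_+=\min(|c_r|,3L).
\]
Put $\eps_n=n^{-\delta}\log n$, so that $\eps_n=o(s)$.

Let $G=W+\sum_{k>r}c_kA_k$. Its two summands have orthogonal column spaces and orthogonal row spaces, so $\|G\|\le\sigma_-+O(\eps_nL)$. With $U_r=[a_1\cdots a_r]$, the packet estimates give
\[
\|U_r^*G\|,\ \|G\overline{U_r}\|=O(\eps_nL),\qquad|\scal{G,b_kb_k^T}|\le\tfrac12|c_k|\quad(k\le r).
\]
Apply Proposition \ref{correct} to the first $r$ terms; if $r=0$ there is nothing to correct. We obtain
\[
F\equiv X^\star+\tilde G,\qquad X^\star=\sum_{k\le r}\tilde c_kA(\tilde z_k),
\]
with $(X^\star)^*\tilde G=0$ and $\tilde G(X^\star)^*=0$. The Gram matrix of the $a(\tilde z_k)$ is $I+O(\eps_n)$. Hence $X^\star$ has rank $r$, and
\[
\|\tilde G\|\le\sigma_-+o(sL),\qquad\sigma_r(X^\star)\ge\sigma_+-o(sL)\quad\text{if }r\ge1 .
\]
Every level
\begin{equation}\label{levels}
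\sigma_0\in[\sigma_-+sL/4,\ \sigma_+-sL/4]
\end{equation}
therefore satisfies \eqref{window} with $\kappa=s^2=n^{-\delta}$. By Proposition \ref{cert} it is exact, with solution $X^\star$.

For (a), let $\max(P,1)\le r\le n^\gamma$. There are at most $P$ signal terms, so $|c_{r+1}|\le2L$. Lemma \ref{gaps}(i) gives $r<R$ and $\sigma_-=|c_{r+1}|$. Part (ii) gives $\sigma_+-\sigma_-\ge sL$. Thus \eqref{levels} is a subinterval of $[L/2,3L]$ of length at least $sL/2\ge n^{-\delta}L$.

For (b), let $r$ be the number of terms with $|c_k|>\sigma_0$. By Lemma \ref{gaps}(iii), and since $\gamma<\eta/4$, the level $\sigma_0$ satisfies \eqref{levels}. \qed

\section{Larger ranks}\label{seclarge}

\begin{proof}[Proof of Theorem \ref{large}]
If $X\in\M$ has rank at most $r$ and $G\equiv F$, then
\[
\|F\|_2^2-\|F-X\|_2^2=2\re\scal{G,X}-\|X\|_2^2\le\sum_{j\le r}\sigma_j^2(G).
\]
So $V_r\le\overline V_r$. It remains to bound $V_r$ from below and $\overline V_r$ from above.

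Let $0<\lambda<1-\rho$ and take $r$ frequencies $\theta_j$ from Lemma \ref{peaks}. Put $c_j=\scal{F,A(i\theta_j)}$ and $X=\sum c_jA(i\theta_j)$. The Gram matrix of the $A(i\theta_j)$ is $I+o(1)$ in operator norm. Hence w.h.p.
\[
V_r\ge(1-o(1))\sum_j|c_j|^2\ge(\lambda-o(1))\,rL^2 .
\]

Now let $\lambda>1-\rho$ and $0<\eps_1<1$. Form the clusters as in Step 1 of the proof of Proposition \ref{global}, with $m=\lceil2/\eps_1^2\rceil$ and $D=n^{\gamma}$. This time choose $\gamma>0$ so small that $\gamma m<\frac12$ and $1+\gamma m-\lambda<\rho$. By \eqref{count}, w.h.p.\ no local set has energy above $2\log n$, so all clusters are local. By \eqref{count} and Markov's inequality, w.h.p.\ only $o(r)$ clusters have energy above $\lambda\log n$. Together they contribute a matrix $G''$ of rank $o(r)$ and norm at most $3L$.

For each remaining cluster, \eqref{hb} and \eqref{sharp} give $JE_iJ\equiv G_i$ with $\|G_i\|\le(\sqrt\lambda+o(1))L$. We join these by Lemma \ref{filter}(i), (ii) and (iv), and add the small Fourier coefficients. This gives
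\[
F\equiv G'+G'',\qquad\|G'\|\le(\sqrt\lambda+2\eps_1)L .
\]
All but $o(r)$ singular values of $G'+G''$ are at most $\|G'\|$, and the others are at most $\|G'\|+3L$. Thus w.h.p.
\[
\overline V_r\le\big((\sqrt\lambda+2\eps_1)^2+o(1)\big)\,rL^2 .
\]
Let $\eps_1\to0$, and let $\lambda\to1-\rho$ in both bounds.
\end{proof}

\end{document}
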